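# Optimal Truncation of Standardized Signatures in Logistic Regression: A Smoothness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Signature-based classifiers are commonly fitted by the Lasso after every signature coordinate has been standardized. We ask whether such a model has an optimal truncation order, that is, a finite order beyond which the constrained population risk stops decreasing. The answer depends on the regularity of the paths, and smoothness is the obstruction. For Brownian paths, an optimal order exists whenever the Lasso constraint is active. For paths with Gaussian Matérn velocity, it exists for an open dense set of responses if and only if the paths are not twice differentiable in mean square. For nondegenerate data interpolated from a fixed grid, it fails to exist on an open set of responses. In the twice differentiable case, we find an open set on which the risk gap at order $p$ is asymptotic to $A/p$. There, penalized order selection converges at the exact rate $1/\log n$. By contrast, an optimal number of non-time letters exists in all these settings whenever the constraint is active. In the Gaussian-velocity model it can be estimated consistently, which gives the rate $n^{-1/2}$.

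## 1 Introduction

A standard way to classify sensor trajectories is to append time to the path, compute its signature up to an order $p$, and run an $\ell_1$-regularized logistic regression. The number of features is exponential in $p$, so the choice of $p$ matters.

Zeng and Jiang (2025), building on Fermanian (2022), treat this choice as an estimation problem. Let $L(p)$ be the smallest population risk over order-$p$ coefficient vectors in an $\ell_1$-ball of fixed radius. Their target is the smallest $p^*$ with $L(p^*)=\inf_pL(p)$, and they estimate it by penalized empirical risk minimization. Their theory concerns raw signature coordinates, which decay factorially. Long words are then too small to be worth their $\ell_1$ cost, and a finite $p^*$ is to be expected.

Their implementation (Section 3.7 of their paper) standardizes the coordinates first. This is usual practice (Gyurkó et al., 2013; Cohen et al., 2023; Andrès et al., 2026), and it removes the factorial decay. We therefore ask: *does an optimal truncation order exist for the standardized features that are actually fitted?*

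To our knowledge, this question has not been studied. Guo et al. (2023) analyze Lasso selection with normalized signatures at a fixed order. Horvath et al. (2026) let the order grow. They obtain sharp approximation rates for the linear span of the signature, and consistency of a Lasso with deterministic level weights under sparsity and irrepresentability conditions. Approximation by the span does not settle our question, because the failure we find occurs even when the true log-odds is exactly a finite signature expansion. Massart and Meynet (2011) give oracle inequalities for the Lasso on general countable dictionaries. Morbelli et al. (2026) remark that the Lasso truncates the signature automatically. We determine, for three classes of paths, when this remains true at the population level after standardization.

We make four contributions.

(i) We locate a smoothness threshold for the generic existence of $p^*$ under Gaussian designs, and show that Brownian signatures always truncate under an active constraint.

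(ii) We show that linear interpolation from a fixed grid creates an open set of responses without an optimal order, whatever the regularity of the underlying process.

(iii) We compute the resulting cost of penalized order selection, including the constant.

(iv) We show that the number of non-time letters has a finite optimum, and give a consistent estimator of it with risk rate $n^{-1/2}$.

Section 2 introduces standardized signatures. Section 3 states the results, Section 4 gives examples, and Section 5 discusses their scope. Complete proofs are in the appendices.

## 2 A Brief Overview of Standardized Signatures

Let $X:[0,1]\to\mathbb R^{d-1}$, $d\ge2$, be a random path with $X_0=0$, and put $X^0_t=t$. Write $L^2$ for the space of square-integrable functions of $X$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

**Definition.** For a word $I=(i_1,\dots,i_k)\in\{0,\dots,d-1\}^k$, let
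$$S^I=\int_{0<u_1<\dots<u_k<1}dX^{i_1}_{u_1}\cdots dX^{i_k}_{u_k}.$$
Its *length* is $|I|=k$, and its *degree* $\deg I$ is the number of nonzero letters. There are $s_d(p)=\sum_{k=0}^pd^k$ words of length at most $p$. Words of degree zero give constants. For the other words we set
$$\phi_I=\operatorname{st}(S^I),\qquad\text{where }\operatorname{st}(Z)=(Z-\mathbb EZ)/\sqrt{\operatorname{Var}Z}.$$
These variances are positive in all the designs below.

**Key Properties.**

- **Order statistics.** Suppose $X$ has velocity $V$, and the nonzero letters of $I$ are $j_1,\dots,j_m$, in positions $a_1<\dots<a_m$. Then
$$k!\,S^I=\mathbb E_U\,Y(U),\qquad Y(u)=\prod_{l=1}^mV^{j_l}(u_l),\tag{1}$$
where $U_l$ is the $a_l$-th smallest of $k$ independent uniform variables, independent of $X$. We call $Y(u)$ a *velocity monomial*. The variable $U_l$ has a Beta law with
$$\mathbb EU_l=\frac{a_l}{k+1},\qquad \operatorname{Var}U_l\le\frac1k,\qquad \mathbb EU_l^2\le2(\mathbb EU_l)^2.\tag{2}$$
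This representation is familiar from signature asymptotics and inversion (Hambly and Lyons, 2010; Cass et al., 2021; Schell, 2026).

- **Shuffle identity.** The linear span of the $S^I$ is an algebra. It contains all the variables $\int_0^1t^a\,dX^i_t$.

## 3 The Methodology

### 3.1 The Model

Let $\mathbb P(y=1\mid X)=\sigma(F)$, where $\sigma$ is the logistic function. We call $F\in L^2$ the *response*. We omit scalar covariates and standardize with population moments. The logistic risk of $f\in L^2$ is
$$\mathcal R(f)=\mathbb E\big[\log(1+e^f)-yf\big].$$
Fix $r>0$ and define
$$\mathcal D_p=\{\pm1\}\cup\{\pm\phi_I:|I|\le p\},\qquad\mathcal B_p=r\operatorname{conv}\mathcal D_p,\qquad L(p)=\min_{\mathcal B_p}\mathcal R .$$
Thus $\mathcal B_p$ consists of the order-$p$ predictors whose coefficients have $\ell_1$-norm at most $r$. Elements of $\mathcal D=\bigcup_p\mathcal D_p$ are called *atoms*.

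Let $\mathcal B=r\,\overline{\operatorname{conv}}\,\mathcal D$. The risk has a unique minimizer $f^*$ on $\mathcal B$, with value $L(\infty)=\lim_pL(p)$. The *optimal truncation order* is
$$p^*=\inf\{p:L(p)=L(\infty)\}=\inf\{p:f^*\in\mathcal B_p\}\in\mathbb N\cup\{\infty\}.$$
If $F\in\mathcal B$, then $f^*=F$ and the constraint is inactive. The case of interest is $F\notin\mathcal B$.

We consider three designs.

**(H.1) Gaussian velocity.** The channels $V^1,\dots,V^{d-1}$ are independent copies of a centered stationary Gaussian process with a spectral density. Its covariance $K$ is positive on $[0,1]$ and $C^2$ on $(0,1]$. Moreover, $K(0)=1$ and $1-K(u)\le C|u|^\beta$ for some $\beta\in(0,1]$.

**(H.2) Brownian paths.** The path $X$ is a standard Brownian motion, with the Stratonovich signature.

**(H.3) Interpolated observations.** The path $X$ is linear between the points of a fixed grid $0=t_0<\dots<t_N=1$, with $N\ge2$. Its vector of slopes $\xi\in\mathbb R^{N(d-1)}$ has a Lebesgue density, and $\mathbb Ee^{c|\xi|}<\infty$ for some $c>0$.

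In each design the span of $\mathcal D$ is dense in $L^2$. Indeed, the variables $\int t^adX^i$ span a dense subspace of the Gaussian space of $X$ in the first two designs, and they span the slopes in the third. Polynomials in them are therefore dense.

### 3.2 Existence of an Optimal Truncation Order

**Theorem 3.1 (Smoothness Threshold).** *Assume (H.1).*

*(i) Suppose that $V$ is mean-square differentiable. Then there is a nonempty open set $\mathcal U\subset L^2\setminus\mathcal B$ of responses for which $p^*=\infty$. For every $F\in\mathcal U$, we have $f^*=rV^1(0)$ and*
$$L(p)-L(\infty)=\frac{A_F+o(1)}{p},\qquad A_F=-r\big\langle\sigma(F)-\sigma(f^*),\dot V^1(0)\big\rangle>0 .\tag{3}$$

*(ii) Suppose instead that*
$$(1-K(u))/u^{2\beta}\to\infty\quad\text{as }u\downarrow0.\tag{4}$$
*Then $p^*<\infty$ on an open dense set of responses. There are nevertheless responses $F\notin\mathcal B$ with $p^*=\infty$.*

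**Remark.** When $\beta=1$, the two cases are exhaustive. If the second spectral moment is finite, then $V$ is differentiable. If it is infinite, Fatou's lemma gives (4). The two cases also cover every Matérn kernel (Section 4). In these families, an optimal order exists generically if and only if $X$ is not twice differentiable in mean square.

**Proof Sketch of Theorem 3.1.** Atoms of large degree tend weakly to zero. Long words of bounded degree approach standardized velocity monomials. When $V$ is differentiable, $rV^1(0)$ is a vertex of $\mathcal B$ that no finite order reaches, and a vertex is the minimizer for an open set of responses. Under (4), the averaging in (1) reduces the standard deviation of a monomial by more than it reduces its covariance with a smooth residual. A finite word then beats its own limit. A perturbation argument makes this happen for all relevant monomials at once. See Appendix B.

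For Brownian paths there are no exceptional responses.

**Theorem 3.2 (Brownian Signatures Truncate).** *Under (H.2), $\phi_I\to0$ weakly in $L^2$ as $|I|\to\infty$. Consequently, $p^*<\infty$ for every $F\notin\mathcal B$.*

### 3.3 Discretely Sampled Paths

In practice, signatures are computed from linear interpolants. This changes the answer.

**Theorem 3.3 (Failure under Interpolation).** *Under (H.3), there is a nonempty open set of responses $F\notin\mathcal B$ for which*
$$L(p)-L(\infty)\asymp(1-t_1)^p\qquad(p\to\infty).$$
*In particular, $p^*=\infty$ for these responses.*

**Remark.** The theorem applies to Brownian motion observed on any grid with at least two intervals. It also allows bounded slopes, so the failure is not caused by Gaussian tails. With bounded slopes, the raw coordinates satisfy $|S^I|\le C^{|I|}/|I|!$. Lemma A.1 then gives a finite optimal order for the raw model whenever its constraint is active. The difference is due to standardization alone.

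### 3.4 Risk Convergence under Order Selection

Let $\widehat{\mathcal R}_n$ be the empirical logistic risk of $n$ independent observations. Fix $C_{\rm pen}>0$ and $\rho\in(0,\frac12)$. Following Zeng and Jiang (2025), let $\hat p$ be the smallest minimizer of
$$\min_{\mathcal B_p}\widehat{\mathcal R}_n+\operatorname{pen}_n(p),\qquad\operatorname{pen}_n(p)=C_{\rm pen}\,n^{-\rho}\sqrt{s_d(p)},$$
and let $\hat f$ minimize $\widehat{\mathcal R}_n$ on $\mathcal B_{\hat p}$.

**Theorem 3.4 (Logarithmic Rate).** *In the setting of Theorem 3.1(i), for every $F\in\mathcal U$,*
$$\frac{\hat p}{\log n}\to\frac{2\rho}{\log d}\ \text{ in probability},\qquad\mathbb E\,\mathcal R(\hat f)-L(\infty)\sim\frac{A_F\log d}{2\rho\log n}.$$

### 3.5 Estimation of the Optimal Degree

The slow rate comes from charging as much for a time letter as for any other letter. Truncations that treat letters differently have been used for computation (Nygaard, 2026; Hager and Pelizzari, 2026). We show that truncation by degree has a finite statistical optimum. Define
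$$\mathcal D_p^{(m)}=\{\pm1\}\cup\{\pm\phi_I:|I|\le p,\ \deg I\le m\},\qquad\mathcal D^{(m)}=\bigcup_p\mathcal D_p^{(m)}.$$
Put $\mathcal B_p^{(m)}=r\operatorname{conv}\mathcal D^{(m)}_p$ and $\mathcal B^{(m)}=r\,\overline{\operatorname{conv}}\,\mathcal D^{(m)}$. The *optimal degree* is $m^*=\inf\{m:f^*\in\mathcal B^{(m)}\}$.

Under (H.1), set $p_n=\lceil n^{2/\beta}\rceil$. Let $\hat m$ be the smallest minimizer of
$$\min_{\mathcal B^{(m)}_{p_n}}\widehat{\mathcal R}_n+m\,n^{-\rho},\qquad0\le m\le\log\log n,\tag{5}$$
and let $\tilde f$ be a corresponding empirical risk minimizer.

**Theorem 3.5 (Existence and Consistency of the Optimal Degree).** *Let $F\notin\mathcal B$. Under each of (H.1)–(H.3), $m^*<\infty$. Under (H.1), moreover,*
$$\mathbb P(\hat m=m^*)\to1,\qquad\mathcal R(\tilde f)-L(\infty)=O_{\mathbb P}(n^{-1/2}).$$

**Remark.** Theorems 3.4 and 3.5 use the same atoms, the same radius and the same benchmark $L(\infty)$. With probability tending to one, the model selected by (5) has $O(p_n^{m^*+1})$ features, which is polynomial in $n$. We have not optimized $p_n$.

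## 4 Examples

**Matérn velocities.** The Matérn covariance of smoothness $\nu>0$ is positive, is smooth away from zero, and has a spectral density. As $u\downarrow0$, the quantity $1-K(u)$ has order $u^{2\nu}$ for $\nu<1$, order $u^2\log(1/u)$ for $\nu=1$, and order $u^2$ for $\nu>1$. Take $\beta=\min(2\nu,1)$. Then Theorem 3.1(ii) applies for $\nu\le1$, and Theorem 3.1(i) applies for $\nu>1$. Ornstein–Uhlenbeck velocities fall under (ii), and squared-exponential velocities fall under (i).

**Responses of finite order.** Since the span of $\mathcal D$ is dense, the open sets in Theorems 3.1(i) and 3.3 contain finite signature expansions.

For small $r$, the set $\mathcal U$ even contains classical functional logistic models $F=\int_0^1b(t)X^1_t\,dt$ with polynomial $b$. To see this, put $e=V^1(0)$. The proof defines $\mathcal U$ by the condition $\sigma(F)-\sigma(re)\in\mathcal O$. Here $\mathcal O$ is an open cone, independent of $r$, that contains $h=Te-\dot V^1(0)$ for large $T$. As $r\to0$,
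$$r^{-1}\big(\sigma(r(e+h))-\sigma(re)\big)\to h/4\quad\text{in }L^2.$$
So $r(e+h)\in\mathcal U$ for small $r$. The variables $\int bX^1$ are dense in the Gaussian space of $X^1$, so some of them lie in $\mathcal U$.

**A grid of 100 points.** Take two channels ($d=3$), $t_1=1/99$ and $\rho=0.4$, values that occur in the simulations of Zeng and Jiang (2025). Appendix E shows that $\hat p\le0.8\log_3n+O(1)$ always holds. For the responses of Theorem 3.3, it follows that $\mathcal R(\hat f)-L(\infty)\ge c\,n^{-\alpha}$, where $\alpha=0.8\log_3(99/98)\approx0.0074$.

## 5 Discussion

**Signature Order Selection.** After standardization, the length of a word controls both nonlinearity and resolution in time. An active $\ell_1$ constraint bounds the nonlinearity that is worth using, but it need not bound the resolution. A large selected order is therefore not evidence of high-order interactions. In Theorem 3.1(i), the selected order diverges although the optimal predictor is linear in the path.

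**Limitations and Future Work.** Our rates are relative to the best risk in the $\ell_1$-ball, which is the benchmark that defines $p^*$, and not to the Bayes risk. We do not analyze standardization by sample moments. Positivity of $K$ is used to control words of large degree, and we do not know whether it is needed. Processes between Brownian motion and paths of bounded variation, such as fractional Brownian motion with Hurst index above $1/2$, are not covered.

## Appendix A. Preliminary Lemmas

### A.1 Convex geometry

For any $\pi\in L^2$, not necessarily with values in $[0,1]$, put $\mathcal R_\pi(f)=\mathbb E\log(1+e^f)-\langle\pi,f\rangle$. Then $\mathcal R=\mathcal R_{\sigma(F)}$, and $\mathcal R$ is 1-Lipschitz. Since $0<\sigma'\le1/4$, the functional $\mathcal R_\pi$ is strictly convex and
$$0\le\mathcal R_\pi(f')-\mathcal R_\pi(f)+\langle\pi-\sigma(f),f'-f\rangle\le\tfrac18\|f'-f\|^2.\tag{6}$$
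It has a unique minimizer $f_\pi$ on the weakly compact set $\mathcal B$. For $f\in\mathcal B$, the first-order condition reads
$$f=f_\pi\iff f\text{ maximizes }\langle\pi-\sigma(f),\cdot\rangle\text{ on }\mathcal B.\tag{7}$$
Adding the conditions for $\pi$ and $\pi'$ gives
$$4\|\sigma(f_\pi)-\sigma(f_{\pi'})\|^2\le\langle\sigma(f_\pi)-\sigma(f_{\pi'}),f_\pi-f_{\pi'}\rangle\le\langle\pi-\pi',f_\pi-f_{\pi'}\rangle.\tag{8}$$
Since $\mathcal B$ is bounded, the residual $g_\pi=\pi-\sigma(f_\pi)$ is continuous in $\pi$.

Put $\lambda(g)=\sup_{\phi\in\mathcal D}\langle g,\phi\rangle$. This function is 1-Lipschitz. It is positive for $g\ne0$, because $\mathcal D$ is symmetric and has dense span. In particular, $\lambda(g_{\sigma(F)})>0$ for $F\notin\mathcal B$.

**Lemma A.1 (Pruning).** *Let $\mathcal A\subset\mathcal D$ satisfy $\sup_{\phi\in\mathcal D\setminus\mathcal A}\langle g,\phi\rangle<\lambda(g)$. Then every maximizer of $\langle g,\cdot\rangle$ on $\mathcal B$ lies in $r\,\overline{\operatorname{conv}}\,\mathcal A$.*

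*Proof.* Let $\delta>0$ be the gap. Approximate a maximizer by $f_n\in r\operatorname{conv}\mathcal D$. The total convex weight that $f_n$ puts outside $\mathcal A$ is at most $(\lambda(g)-\langle g,f_n\rangle/r)/\delta$, which tends to zero. Since $\mathcal D$ is bounded, moving this weight into $\mathcal A$ does not change the limit. ∎

**Lemma A.2 (Vertices).** *Let $e\in\overline{\mathcal D}\setminus\mathcal D$. Suppose that, for some $h\in L^2$ and $c>0$,*
$$\langle h,e-\phi\rangle\ge c\|e-\phi\|\tag{9}$$
*for all atoms $\phi$ in a neighborhood of $e$. Then there is a nonempty open set $\mathcal U\subset L^2\setminus\mathcal B$ on which $f^*=re$. For $F\in\mathcal U$ and $g=\sigma(F)-\sigma(re)$, inequality (9) holds for all atoms, with $g$ in place of $h$ and some $c>0$. Moreover,*
$$L(p)-L(\infty)\sim r\min_{\phi\in\mathcal D_p}\langle g,e-\phi\rangle\asymp\operatorname{dist}(e,\mathcal D_p).\tag{10}$$

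*Proof.* Let $\mathcal O$ be the set of vectors that satisfy (9) for all atoms, with some $c>0$. It is an open cone. Atoms and $e$ have norm one, so $\langle e,e-\phi\rangle=\frac12\|e-\phi\|^2$. Hence $h_1=h+Te\in\mathcal O$ for large $T$.

Put $\mathcal U=\{F:\sigma(F)-\sigma(re)\in\mathcal O\}$, which is open. For large $T'$, the function $h_2=h_1\mathbf 1_{\{|h_1|+|e|\le T'\}}$ lies in $\mathcal O$. For small $\varepsilon>0$, the function $\sigma^{-1}(\sigma(re)+\varepsilon h_2)$ is well defined and differs from $re$ by a bounded function. It belongs to $\mathcal U$, so $\mathcal U$ is nonempty.

For $F\in\mathcal U$, condition (7) gives $f^*=re$. Since $g\neq0$, we have $F\notin\mathcal B$. Let $\phi_p$ attain the minimum $\delta_p=\min_{\mathcal D_p}\langle g,e-\phi\rangle$. By (9) and Cauchy–Schwarz, $\delta_p\asymp\operatorname{dist}(e,\mathcal D_p)\to0$ and $\|e-\phi_p\|=O(\delta_p)$. The two sides of (6) give $r\delta_p\le L(p)-L(\infty)\le r\delta_p+O(\delta_p^2)$. ∎

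### A.2 Long words under (H.1)

Let $\mathcal P_M$ be the sum of the Wiener chaoses of order at most $M$, and let $\Pi_M$ be the projection onto it. We use two standard facts (Janson, 1997, Chapters 1, 3 and 5). See Ferrucci and Cass (2022) for chaos expansions of signatures in greater generality.

- *Wick's formula.* The expectation of a product of centered jointly Gaussian variables is the sum, over perfect matchings of the factors, of the products of the matched covariances. For two such products, the inner product of their $j$-th chaos components is the sum over matchings with exactly $j$ *cross edges*, that is, edges joining the two products.
- *Hypercontractivity.* For $Z\in\mathcal P_M$ and $q\ge2$, we have $\|Z\|_q\le(q-1)^{M/2}\|Z\|$.

Let $\mathcal M_M$ be the set of all $\pm\operatorname{st}Y(s)$, where $Y(s)$ is a velocity monomial with between $1$ and $M$ factors and with times in $[0,1]$.

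**Lemma A.3.** *Assume (H.1), and put $e=V^1(0)$.*

*(a) $\|\Pi_M\phi_I\|\le C_M/\deg I$. In particular, $\phi_I\to0$ weakly as $\deg I\to\infty$.*

*(b) Let $k\ge M$. Every $\phi_I$ with $|I|=k$ and $\deg I\le M$ is within $C_Mk^{-\beta/4}$ of $\mathcal M_M$. Every element of $\mathcal M_M$ is within $C_Mk^{-\beta/4}$ of $\mathcal D_k^{(M)}$. The sets $\mathcal M_M$ and $\mathcal B^{(M)}$ are compact subsets of $\mathcal P_M$.*

*(c) We have $\sup_{\deg I\ge2}|\langle e,\phi_I\rangle|<1$ and $e\in\overline{\mathcal D}\setminus\mathcal D$.*

*Proof.* Let $\kappa=\min_{[0,1]}K>0$ and $m=\deg I$. Let $w_j$ be the squared norm of the $j$-th chaos component of $k!S^I$, and let $U'$ be an independent copy of $U$. By (1), $w_j$ is the expected total weight of the matchings of the factors of $Y(U)Y(U')$ with $j$ cross edges. Only edges within a channel contribute, and each has weight in $[\kappa,1]$. The matching that joins each factor to its own copy gives the first inequality in
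$$\kappa^m\le w_m\le\operatorname{Var}(k!S^I)\le(2m-1)!!.\tag{11}$$
The same bounds hold for $\operatorname{Var}Y(s)$.

(a) Some channel occurs $m'\ge m/(d-1)$ times. Fix $1\le j<m'$. A matching with $j$ cross edges has at least $(m'-j)/2$ internal edges of this channel on each side. Choose one on each side, say $\{a<b\}$ and $\{a'<b'\}$, and replace them by $\{a,a'\}$ and $\{b,b'\}$. This multiplies the weight by at least $\kappa^2$. The operation can be reversed once the two new edges are specified. Therefore
$$\kappa^2\Big(\frac{m'-j}2\Big)^2w_j\le\binom{j+2}2w_{j+2}\le\binom{j+2}2\operatorname{Var}(k!S^I).$$
Summing over $j\le M$ proves (a) for large $m$. For bounded $m$ it is trivial.

(b) Hölder's inequality gives, for each $q\ge2$,
$$\|Y(u)-Y(u')\|_q\le C_{m,q}|u-u'|^{\beta/2}.\tag{12}$$
The map $\operatorname{st}$ is Lipschitz on variables of variance at least $\kappa^m$. Hence $\mathcal M_M$ is compact, and (1) and (2) give
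$$\|\phi_I-\operatorname{st}Y(\mathbb EU)\|\le C_mk^{-\beta/4}.\tag{13}$$
Conversely, given $Y(s)$ with $s_1\le\dots\le s_m$, place its letters in the positions
$$a_l=\lfloor(k-m)s_l\rfloor+l\tag{14}$$
of a word of length $k$, and fill the other positions with zeros. Then $\mathbb EU=s+O(1/k)$ uniformly in $s$, which proves the second claim. By the first claim, $\mathcal D^{(M)}$ is totally bounded, so its closed convex hull is compact.

(c) For large degrees, the first claim follows from (a). For each fixed $m\ge2$ it follows from (11), because the $m$-th chaos is orthogonal to $e$. By (b), $e\in\overline{\mathcal D}$.

If $e$ were an atom, it would have degree one and channel $1$. Then $\mathbb E_UV^1(U)=cV^1(0)$ for a Beta variable $U$ and a constant $c$. By the spectral representation, $\mathbb E\exp(\mathrm i\omega U)=c$ on a set of $\omega$ of positive Lebesgue measure. This is impossible for a nonconstant entire function. ∎

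## Appendix B. Proof of Theorem 3.1

Throughout this appendix, $e=V^1(0)$.

### B.1 Differentiable velocity

Put $v=\dot V^1(0)$. Stationarity gives $\langle e,v\rangle=0$. Also $v\neq0$, because $\|v\|^2$ is the second spectral moment.

By Lemma A.3(c) and the positivity of $K$, every atom close enough to $e$ has the form $\phi_I=\operatorname{st}(\mathbb E_UV^1(U))$. Put $t=\mathbb EU$. If $\phi_I\to e$, then $|I|\to\infty$, because $e\notin\mathcal D$. By (13), $K(t)\to1$. The existence of a spectral density implies $K(u)<1$ for $u\ne0$, so $t\to0$.

For every $\varepsilon>0$, we have $\|V^1(u)-e-uv\|\le\varepsilon u+C_\varepsilon u^2$ on $[0,1]$. By (2), it follows that $\mathbb E_UV^1(U)=e+tv+o(t)$ as $t\to0$, uniformly over these words. This vector has norm $1+o(t)$, so
$$\phi_I=e+tv+o(t).\tag{15}$$
Thus (9) holds near $e$ with $h=-v$, and Lemma A.2 provides $\mathcal U$.

For $F\in\mathcal U$, expansion (15) gives $r\langle g,e-\phi_I\rangle=(A_F+o(1))t$. Inequality (9) for $g$ forces $A_F>0$. The minimizers in (10) converge to $e$, so they eventually have the form above. Among such words of length at most $p$, the smallest value of $t$ is $1/(p+1)$, attained by $(1,0,\dots,0)$. Now (10) gives (3). ∎

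### B.2 Rough velocity: two lemmas

Assume (4). The variables $\int_0^1b(t)V^i(t)\,dt$, with $b\in C_c^\infty(0,1)$, span a dense subspace of the first chaos. Their covariances with $V^j(u)$ equal $(b*K)(u)$ or zero, so they are smooth in $u$. Let $\mathcal S$ be the algebra of polynomials in these variables. It is dense in $L^2$.

Call an element of $\mathcal M_M$ a *corner* if it can be written with all its times in $\{0,1\}$. There are finitely many corners.

**Lemma B.1.** *Let $g\in\mathcal S$, and suppose that $\psi\in\mathcal M_M$ is not a corner. If $\langle g,\psi\rangle>0$, then $\langle g,\psi\rangle<\lambda(g)$.*

*Proof.* We find a word $I$ with $|\langle g,\phi_I\rangle|>\langle g,\psi\rangle$. For this purpose we may assume that $\mathbb Eg=0$ and $\psi=\operatorname{st}Y(s)$, where $s_1\le\dots\le s_m$ and $s_j\in(0,1)$ for some $j$.

Take the words (14) and let $k\to\infty$. Then $\mathbb EU-s$ and $\mathbb E|U-s|^2$ are $O(1/k)$. By Taylor's formula,
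$$\mathbb E\chi(U)=\chi(s)+O(1/k)\tag{16}$$
for every bounded $\chi$ on the cube that is $C^2$ near $s$. The same holds for $(U,U')$ at $(s,s)$. Furthermore, if $s_l=s_{l'}$, then $\mathbb E|U_l-U_{l'}|=|l-l'|/(k+1)$. By Jensen's inequality, $\mathbb E[1-K(U_l-U_{l'})]=O(k^{-\beta})$ in that case.

By Wick's formula, $\langle g,Y(u)\rangle$ is a finite sum of smooth functions of $u$, each multiplied by some factors $K(u_l-u_{l'})$. Replace by $1$ every factor with $s_l=s_{l'}$. This changes the expectation at $U$ by $O(k^{-\beta})$. It preserves the value at $s$, and leaves a function to which (16) applies. Hence
$$\langle g,k!S^I\rangle=\langle g,Y(s)\rangle+O(k^{-\beta}).\tag{17}$$

Next consider the matching sum for $\operatorname{Var}(k!S^I)$. Replace by $1$ the weight of every contributing edge whose two ends have the same value of $s$. No term decreases. The term $\prod_lK(U_l-U_l')$ increases by at least $1-K(U_j-U'_j)$. Applying (16) to the new sum gives
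$$\operatorname{Var}(k!S^I)\le\operatorname{Var}Y(s)+O(1/k)-\gamma_k,\qquad\gamma_k=\mathbb E[1-K(U_j-U_j')].\tag{18}$$

Because $s_j$ is interior, the central limit theorem for sample quantiles shows that $\sqrt k(U_j-U'_j)$ has a nondegenerate normal limit. So $|U_j-U_j'|\in[k^{-1/2},2k^{-1/2}]$ with probability bounded below. By (4), $k^\beta\gamma_k\to\infty$. Since $\langle g,Y(s)\rangle>0$ and $\beta\le1$, estimates (17) and (18) give $\langle g,\phi_I\rangle>\langle g,\psi\rangle$ for large $k$. ∎

**Lemma B.2.** *The set $\mathcal B$ has empty interior. For every corner $\psi\in\mathcal M_M$, there are $\psi_\delta\in\mathcal M_M\setminus\{\psi\}$ such that the unit vectors $v_\delta=(\psi_\delta-\psi)/\|\psi_\delta-\psi\|$ tend weakly to zero as $\delta\downarrow0$.*

*Proof.* Put $\tau=\sqrt{2(1-K(\delta))}$ and $\zeta_\delta=(V^i(\delta)-V^i(0))/\tau$. This is a unit vector in the first chaos. Its covariance with each generator of $\mathcal S$ is $O(\delta/\tau)$, which tends to zero by (4). So $\zeta_\delta\to0$ weakly.

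By Lemma A.3(a) and (b), $\lambda(\zeta_\delta)\to0$. Thus $\mathcal B$ contains no ball about the origin. Being convex and symmetric, it has empty interior.

Write $\psi=\pm\operatorname{st}(QV^i(0))$, where $Q$ is the product of the remaining factors. A factor at time $1$ is treated in the same way. Put $\psi_\delta=\pm\operatorname{st}(QV^i(\delta))$. Let $Z$ and $Z_\delta$ be the centered versions of $QV^i(0)$ and $Q\zeta_\delta$. Wick's formula gives $\|Z_\delta\|\to\|Q\|>0$. Testing against bounded variables shows that $Z_\delta\to0$ weakly. Hence $\|Z+\tau Z_\delta\|=\|Z\|+o(\tau)$, and
$$\psi_\delta-\psi=\pm\tau Z_\delta/\|Z\|+o(\tau)\quad\text{in }L^2.$$
This proves the second claim. ∎

### B.3 Rough velocity: generic existence

By Lemma B.2, it suffices to show that every $F_0\notin\mathcal B$ is a limit of interior points of $\{F:p^*<\infty\}$.

**Step 1: Reduction to bounded degree.** Put $\pi_0=\sigma(F_0)$, $g_0=g_{\pi_0}$ and $\lambda_0=\lambda(g_0)>0$. By Lemma A.3(a), choose $M\ge1$ such that $|\langle g_0,\phi_I\rangle|\le\lambda_0/4$ whenever $\deg I>M$.

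Suppose $\|g-g_0\|<\lambda_0/4$. Then these atoms satisfy $|\langle g,\phi_I\rangle|\le\lambda_0/2$, while $\lambda(g)>3\lambda_0/4$. By Lemma A.1, $\langle g,\cdot\rangle$ has the same maximizers on $\mathcal B$ as on the compact set $\mathcal C=\mathcal B^{(M)}$.

Define the open sets
$$\mathcal N=\{\pi\in L^2:\|g_\pi-g_0\|<\lambda_0/4\},\qquad\mathcal G=\Big\{\pi\in\mathcal N:\max_{\psi\in\mathcal M_M}\langle g_\pi,\psi\rangle<\lambda(g_\pi)\Big\}.$$
For $\pi\in\mathcal N$, we have $f_\pi\in\mathcal C$. For $\pi\in\mathcal G$, Lemma A.3(b) and the choice of $M$ give
$$\limsup_{|I|\to\infty}|\langle g_\pi,\phi_I\rangle|<\lambda(g_\pi).$$
By Lemma A.1, $f_\pi\in\mathcal B_p$ for some $p$. It remains to find responses $F$ arbitrarily close to $F_0$ with $\sigma(F)\in\mathcal G$. Call $\psi$ *active* for $\pi$ if $\langle g_\pi,\psi\rangle=\lambda(g_\pi)$.

**Step 2: Corners are generically inactive.** Fix a corner $\psi$ and $\pi\in\mathcal N$. For small $\varepsilon>0$, the vectors $\pi_\delta=\pi+\varepsilon v_\delta$ all lie in $\mathcal N$. By (8) and the compactness of $\mathcal C$,
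$$4\|\sigma(f_{\pi_\delta})-\sigma(f_\pi)\|^2\le\varepsilon\sup_{f,f'\in\mathcal C}\langle v_\delta,f-f'\rangle\to0.$$
So $g_{\pi_\delta}=g_\pi+\varepsilon v_\delta+o(1)$ in norm, and $\langle g_{\pi_\delta},v_\delta\rangle\to\varepsilon$. For small $\delta$, this gives
$$\langle g_{\pi_\delta},\psi\rangle<\langle g_{\pi_\delta},\psi_\delta\rangle\le\lambda(g_{\pi_\delta}).$$
Thus $\psi$ is inactive on an open dense subset of $\mathcal N$. There are finitely many corners, so all of them are inactive on an open dense subset.

**Step 3: $\mathcal G$ is dense in $\mathcal N$.** Let $\pi\in\mathcal N$ have no active corner. Let $Q_j$ be the orthogonal projections onto an increasing sequence of finite-dimensional subspaces of $\mathcal S$ with dense union. Let $f_j$ minimize $f\mapsto\mathcal R_\pi(Q_jf)$ on $\mathcal C$.

The $Q_j$ converge to the identity uniformly on $\mathcal C$. Compactness and uniqueness of the minimizer therefore give $f_j\to f_\pi$. Consequently,
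$$g_j:=Q_j\big(\pi-\sigma(Q_jf_j)\big)\to g_\pi,\qquad g_j\in\mathcal S.$$
The first-order condition says that $f_j$ maximizes $\langle g_j,\cdot\rangle$ on $\mathcal C$. For large $j$, it also maximizes this functional on $\mathcal B$, by Step 1.

Put $\pi_j=\sigma(f_j)+g_j$. Then $\pi_j\to\pi$, and (7) gives $g_{\pi_j}=g_j$. For large $j$, no corner is active for $\pi_j$, by continuity. No other element of $\mathcal M_M$ is active, by Lemma B.1. Since $\mathcal M_M$ is compact, $\pi_j\in\mathcal G$.

**Step 4: Return to probabilities.** The vectors just constructed need not take values in $(0,1)$. We correct them without changing their projection onto $\mathcal P_M$.

Put $W=\pi_0(1-\pi_0)>0$. By hypercontractivity and the Paley–Zygmund inequality, there is $c>0$ such that $\mathbb P(|Z|\ge\|Z\|/2)\ge2c$ for all $Z\in\mathcal P_M$. Choose $\delta>0$ with $\mathbb P(W<\delta)\le c$. With $C=2/(c\delta)$, we obtain
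$$\|Z\|\le C\,\mathbb E[W|Z|]\qquad(Z\in\mathcal P_M).$$

By Step 3, for each $\varepsilon>0$ there is $\pi\in\mathcal G$ with $\|\pi-\pi_0\|\le\varepsilon$. The linear functional $WZ\mapsto\langle\pi-\pi_0,Z\rangle$ has norm at most $C\varepsilon$ on the subspace $W\mathcal P_M$ of $L^1$. By the Hahn–Banach theorem, it is represented by some $b$ with $\|b\|_\infty\le C\varepsilon$. Thus $\pi'=\pi_0+Wb$ satisfies $\Pi_M\pi'=\Pi_M\pi$.

For small $\varepsilon$, we have $\pi'\in\mathcal N$. Since $\mathcal R_{\pi'}=\mathcal R_\pi$ on $\mathcal C$, it follows that $f_{\pi'}=f_\pi$ and $\Pi_Mg_{\pi'}=\Pi_Mg_\pi$. On $\mathcal N$, the value $\lambda(g_\pi)$ is a supremum over $\mathcal D^{(M)}\subset\mathcal P_M$. Hence $\pi'\in\mathcal G$. Finally, $\pi'=\sigma(F)$ for
$$F=F_0+\log\frac{1+(1-\pi_0)b}{1-\pi_0b},$$
and $\|F-F_0\|_\infty=O(\varepsilon)$. This proves generic existence.

### B.4 Rough velocity: an exceptional response

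Let $h=e\mathbf 1_{\{|e|\le T\}}$. Then $\mathbb Eh=0$. Gaussian conditioning gives $\langle h,\phi\rangle=\langle h,e\rangle\langle e,\phi\rangle$ for $\phi$ in the first chaos. Also, $h\to e$ as $T\to\infty$. By Lemma A.3(c), for large $T$ we therefore have $\langle h,\phi\rangle<\langle h,e\rangle$ for every atom $\phi$. In particular, $re$ lies in no $\mathcal B_p$.

Take $F=\sigma^{-1}(\sigma(re)+\varepsilon h)$ with small $\varepsilon>0$. By (7), $f^*=re\ne F$. Hence $F\notin\mathcal B$ and $p^*=\infty$. ∎

## Appendix C. Proof of Theorem 3.2

Let $k=|I|$ and $m=\deg I$. A *contraction* $P$ is a set of disjoint pairs of adjacent positions of $I$, where the two positions of each pair carry the same nonzero letter. Let $I/P$ be the word obtained by replacing each pair with a single $0$. Call the remaining nonzero letters *free*. The Itô–Stratonovich formula (Ben Arous, 1989) states that
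$$S^I=\sum_P2^{-|P|}J^{I/P},$$
where $J$ denotes the iterated Itô integral.

Suppose that $P$ leaves $j\ge1$ free letters. Then $I/P$ has length $n_j=k-(m-j)/2\in[k/2,k]$. Integrating out the time letters expresses $J^{I/P}$ as a $j$-fold Itô integral. Its kernel is $1/n_j!$ times the joint density of the order statistics of $n_j$ uniform variables, with ranks given by the positions of the free letters.

The $j$-th chaos component of $S^I$ therefore has a nonnegative kernel $\Phi_j$ on $\{0<u_1<\dots<u_j<1\}\times\{1,\dots,d-1\}^j$. Let $N_j$ count the contractions with $j$ free letters. Then
$$\mu_j:=\int\Phi_j=\frac{N_j\,2^{-(m-j)/2}}{n_j!},\qquad\int\Phi_j^2\le\operatorname{Var}S^I=:D_I^2 .$$
Multiple Itô integrals with bounded kernels, together with constants, span a dense subspace of $L^2$. So it suffices to show that $\mu_j/D_I\to0$ for each fixed $j\ge1$. Suppose instead that $\mu_j\ge\delta D_I$ along a sequence of words with $k\to\infty$, for some $\delta>0$.

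**Step 1: All runs are short.** A *run* is a maximal block of equal nonzero letters. Let $\ell$ be the length of a longest run. For $0\le a\le\ell$ with $a\equiv\ell\pmod 2$, this run has $\binom{(\ell+a)/2}{a}$ contractions with $a$ free letters. Replacing $a$ by $a+2$ multiplies this number by
$$\frac{(\ell+a+2)(\ell-a)}{4(a+1)(a+2)}.$$
Contractions are chosen separately in each run, and $n_{j+2}=n_j+1$. Hence
$$\frac{\mu_{j+2}}{\mu_j}=\frac{2N_{j+2}}{(n_j+1)N_j}\ge\frac{\ell^2-j^2}{2(k+1)(j+1)(j+2)}.$$
By Cauchy–Schwarz, $\mu_{j+2}\le C_jD_I\le C_j\mu_j/\delta$. Therefore $\ell=O(\sqrt k)$.

**Step 2: The kernel concentrates.** Fix a contraction with $j$ free letters, and consider its first free letter. There are two cases.

If its run contains a second free letter, their ranks differ by at most $\ell$. Under the corresponding order-statistic density, $\mathbb E(u_2-u_1)=O(k^{-1/2})$.

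Otherwise, its run has odd length and all earlier runs are fully paired. This run is then the first odd run of $I$. The rank of the letter is within $\ell$ of a number $a_0$ that depends only on $I$. By (2), $\mathbb E|u_1-a_0/(n_j+1)|=O(k^{-1/2})$.

By Markov's inequality, at least half the mass of $\Phi_j$ lies in
$$\{u_2-u_1\le Ck^{-1/2}\}\cup\{|u_1-a_0/(n_j+1)|\le Ck^{-1/2}\},$$
where a set is omitted if its case cannot occur. This union has measure $O(k^{-1/2})$. Cauchy–Schwarz gives $\mu_j=O(k^{-1/4})D_I$, a contradiction.

Thus $\phi_I\to0$ weakly. For $F\notin\mathcal B$, apply (7) and Lemma A.1 with $\mathcal A=\mathcal D_p$ and $p$ large. ∎

## Appendix D. Proof of Theorem 3.3

By (1), $S^I=H(\xi)$ for a homogeneous polynomial $H$ of degree $m=\deg I$. This polynomial is nonzero, since $H(1,\dots,1)=1/k!$.

**Step 1: Atoms of large degree tend weakly to zero.** Put $\Theta=\xi/|\xi|$ and
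$$Z_m=|\xi|^m\big/\mathbb E\big[|\xi|^{2m}\mid\Theta\big]^{1/2}.$$
Given $\Theta$, the radius $|\xi|$ has a density. It is therefore almost surely strictly smaller than its conditional essential supremum, and so $Z_m\to0$ almost surely. Since $\mathbb E[Z_m^2\mid\Theta]=1$, we have $\mathbb EZ_m\to0$ and $\mathbb E[Z_m\mid\Theta]\le1$.

Homogeneity gives $|H(\xi)|/\|H(\xi)\|=Z_mG(\Theta)$, where $\mathbb EG(\Theta)^2=1$. Hence
$$\frac{\mathbb E|H(\xi)|}{\|H(\xi)\|}\le\big\|\mathbb E[Z_m\mid\Theta]\big\|\le(\mathbb EZ_m)^{1/2}\to0,$$
uniformly in $H$. It follows that $\mathbb E|\phi_I|\to0$ as $\deg I\to\infty$. Since $\|\phi_I\|=1$, this implies weak convergence to zero.

**Step 2: The first slope is a vertex.** Let $\xi^i_j$ be the slope of channel $i$ on the $j$-th interval, and put $e=\operatorname{st}(\xi^1_1)$. For fixed $m\ge2$, the constants and the forms of degree $m$ span a finite-dimensional space that does not contain $e$. Together with Step 1, this shows that all atoms near $e$ have degree one.

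These atoms are $\pm\operatorname{st}(\sum_jb_j\xi^i_j)$, where $b_j=\mathbb P(t_{j-1}<U\le t_j)>0$. The centered slopes are linearly independent. So $e\notin\mathcal D$, and an atom $\phi$ near $e$ must have sign $+$, channel $1$, and small $\tau=1-b_1$. For such atoms, $\|e-\phi\|\le C\tau$.

Choose a centered $h$ with $\langle h,\xi_1^1\rangle=0$ and $\langle h,\xi^1_j\rangle=-1$ for $j\ge2$. Then
$$\langle h,e-\phi\rangle=\tau\Big/\operatorname{Var}\Big(\sum_jb_j\xi_j^1\Big)^{1/2}\ge c\tau .$$
This proves (9) near $e$, and also that $\|e-\phi\|\asymp\tau$.

For words of length at most $p$, we have $\tau=\mathbb P(U>t_1)\ge(1-t_1)^p$. Equality holds for the word $(1,0,\dots,0)$ of length $p$. Thus $\operatorname{dist}(e,\mathcal D_p)\asymp(1-t_1)^p$, and Lemma A.2 completes the proof. ∎

## Appendix E. Proof of Theorem 3.4

The logistic loss is 1-Lipschitz and equals $\log2$ at zero. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for any $\mathcal A\subset\mathcal D$,
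$$\mathbb E\sup_{r\operatorname{conv}\mathcal A}|\widehat{\mathcal R}_n-\mathcal R|\le4r\,\mathbb E\sup_{\phi\in\mathcal A}\Big|\frac1n\sum_{i=1}^n\epsilon_i\phi(X_i)\Big|,\tag{19}$$
where the $X_i$ are the observed paths and the $\epsilon_i$ are independent random signs.

Every minimal empirical risk lies in $[0,\log2]$. Comparison with $p=0$ gives $\operatorname{pen}_n(\hat p)\le\log2+C_{\rm pen}$. Hence $\hat p\le P_n$ for a deterministic integer $P_n=2\rho\log_dn+O(1)$.

Let $Z_n=\sup_{\mathcal B_{P_n}}|\widehat{\mathcal R}_n-\mathcal R|$. Bounding the supremum in (19) by the square root of the sum of squares gives
$$\mathbb EZ_n\le4r\sqrt{s_d(P_n)/n}=O(n^{\rho-1/2}).$$

Fix $\delta\in(0,\frac12)$ and put $p'=\lfloor(1-\delta)P_n\rfloor$. Then $\operatorname{pen}_n(p')=O(n^{-\delta\rho})$. The definition of $\hat p$ gives
$$L(P_n)\le L(\hat p)\le\mathcal R(\hat f)\le L(p')+\operatorname{pen}_n(p')+2Z_n.\tag{20}$$
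Take expectations, apply (3), and let $\delta\downarrow0$. This proves the risk asymptotics.

If $\hat p\le(1-2\delta)P_n$, then (3) and monotonicity give $L(\hat p)-L(p')\ge c/\log n$ for large $n$. By (20) and Markov's inequality, this event has probability tending to zero. Hence $\hat p/P_n\to1$ in probability. ∎

## Appendix F. Proof of Theorem 3.5

**Step 1: Existence.** In each design, $\phi_I\to0$ weakly as $\deg I\to\infty$. This follows from Lemma A.3(a), Theorem 3.2 and Step 1 of Appendix D, respectively. Since $\lambda(g_{\sigma(F)})>0$, Lemma A.1 applies with $\mathcal A=\mathcal D^{(m)}$ for large $m$. Hence $m^*<\infty$.

**Step 2: Approximation.** Assume (H.1) from now on. By Lemma A.3(b), every atom of $\mathcal D^{(m^*)}$ is within $Cp_n^{-\beta/4}$ of $\mathcal D^{(m^*)}_{p_n}$. Since $\mathcal R$ is 1-Lipschitz,
$$\min_{\mathcal B^{(m^*)}_{p_n}}\mathcal R\le L(\infty)+Cn^{-1/2}.\tag{21}$$

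**Step 3: Consistency.** For independent copies $Z_i$ of a variable $Z$ and $q\ge2$, the inequalities of Khintchine and Minkowski give
$$\Big\|n^{-1/2}\sum_i\epsilon_iZ_i\Big\|_q\le\sqrt q\,\|Z\|_q.\tag{22}$$
Let $M_n=\lfloor\log\log n\rfloor$. The set $\mathcal D^{(M_n)}_{p_n}$ has at most $2(dp_n)^{M_n+1}$ elements. Take $q$ to be the logarithm of this bound, so that $q=O(\log n\log\log n)$. By (19), (22) and hypercontractivity,
$$\mathbb E\sup_{\mathcal B^{(M_n)}_{p_n}}|\widehat{\mathcal R}_n-\mathcal R|\le C\,q^{(M_n+1)/2}n^{-1/2}=n^{-1/2+o(1)}=o(n^{-\rho}).$$

By (21), the criterion (5) at $m^*$ equals $L(\infty)+m^*n^{-\rho}+o_{\mathbb P}(n^{-\rho})$. Uniformly over $m^*<m\le M_n$, it is at least $L(\infty)+(m^*+1)n^{-\rho}-o_{\mathbb P}(n^{-\rho})$. For each $m<m^*$, it is at least $\min_{\mathcal B^{(m)}}\mathcal R-o_{\mathbb P}(1)$. This minimum is strictly larger than $L(\infty)$, by uniqueness of $f^*$. Hence $\mathbb P(\hat m=m^*)\to1$.

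**Step 4: Risk.** Fix a channel sequence with $1\le m\le m^*$ factors, and let $Y_i(u)$ be the corresponding velocity monomial of the $i$-th path. Put
$$G_n(u)=n^{-1/2}\sum_i\epsilon_i\big(Y_i(u)-\mathbb EY(u)\big),\qquad u\in[0,1]^m.$$
By (12) and (22), $\|G_n(u)-G_n(u')\|_q\le C_q|u-u'|^{\beta/2}$ and $\|G_n(0)\|_q\le C_q$, uniformly in $n$. Choose $q$ with $q\beta/2>m$. The moment bound in Kolmogorov's continuity theorem then gives $\mathbb E\sup_u|G_n(u)|\le C$.

By (1) and (11), every word with this channel sequence, whatever its length, satisfies
$$\Big|n^{-1/2}\sum_i\epsilon_i\phi_I(X_i)\Big|\le\kappa^{-m/2}\sup_u|G_n(u)|.$$
There are finitely many channel sequences, and the constant atoms contribute $O(n^{-1/2})$ to (19). Therefore
$$\mathbb E\sup_{\mathcal B^{(m^*)}_{p_n}}|\widehat{\mathcal R}_n-\mathcal R|=O(n^{-1/2}).$$
On the event $\hat m=m^*$, the excess risk $\mathcal R(\tilde f)-L(\infty)$ is at most twice this supremum plus the error in (21). This proves the rate. ∎
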